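# Counting Bouquets is Near-Optimal at Every Degree for Detecting Any Planted Subgraph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be an arbitrary graph, and consider testing $G(n,p)$ against the union of $G(n,p)$ with a random copy of $H$. Yu, Zadik and Zhang showed that star counts are optimal among degree-$D$ polynomials when $p=\Omega(1)$ and $D=O(1)$. They asked what replaces stars when either assumption is dropped, and in hypergraphs.

We answer these questions for every $H$, every $p$ and every $D$, up to polylogarithmic factors in the noise and the degree. Only two features of $H$ matter: its dense subgraphs on about $D$ vertices, and its *bouquets*, which are edge-disjoint copies of one small rooted graph attached to a kernel of about $D$ vertices. These give an explicit threshold. Above it all degree-$D$ polynomials fail. Below it a signed count has diverging advantage, and a test succeeds in time $\exp(\tilde O(D))$. The same formula gives the constant-degree threshold, the whole subexponential trade-off, and the statistical threshold.

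## 1. Introduction

Many of the best-known gaps between statistical and efficient inference arise when a fixed graph is hidden in a random one. Planted cliques, matchings, trees and cycles are all instances of the following task, studied in this generality by Yu, Zadik and Zhang [17]. Throughout, $r\ge2$ is fixed and *graph* means $r$-uniform hypergraph. The reader may take $r=2$.

**Definition 1.1 (Planted subgraph detection).** Let $p=p_n\in(0,1)$, and let $H=H_n$ be a nonempty subgraph of the complete graph $K_n$. Under the null distribution $\mathbb Q$ we observe $G(n,p)$. Under the planted distribution $\mathbb P$ we observe the union of $G(n,p)$ with an independent, uniformly random copy $\mathbf H$ of $H$ in $K_n$.

### Universal formulas for thresholds

The threshold at which $G(n,p)$ *contains* a given graph is determined, up to logarithmic factors, by obvious obstructions. This is the content of the Kahn–Kalai conjectures [9] and of the theorems proved about them [14, 5, 16]. A proof of the second conjecture in its sharp form is announced in [13]. One would like a similar theorem for the threshold at which a planted $H$ can be *detected with a given computational budget*.

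### Low-degree polynomials

The usual proxy for that budget is polynomial degree. Degree $D$ is expected to capture running time $\exp(\tilde O(D))$ [7, 11]. For $p=\Omega(1)$ and $D=O(1)$, it is proved in [17] that signed star counts are optimal, so that only the degree sequence of $H$ matters. The same paper shows that stars can fail when $p=o(1)$ or $D=\omega(1)$. It leaves these regimes, and hypergraphs, open. Its guiding questions then become:

> *(Q1) At what noise level do degree-$D$ polynomials stop detecting $H$?*
>
> *(Q2) Which polynomials reach that level?*
>
> *(Q3) Which parts of $H$ are responsible?*

### Main contributions (informal)

- We define an explicit combinatorial parameter $\tau_k(H)$ from the dense subgraphs and bouquets of $H$. For every $H$ and $D$, the degree-$D$ threshold for $p/(1-p)$ is $\tau_D(H)$, up to polylogarithmic factors in the threshold and in $D$ (Theorem 2.3). The low-degree lower bound is matched by an algorithm.
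- Taking $k=n$ gives the statistical threshold (Corollary 2.6). Thus the conjectured hard phase of any planted subgraph can be read from the single function $k\mapsto\tau_k(H)$.
- For degree $n^{o(1)}$, and in particular for constant degree, bouquets reduce to *sunflowers* (Theorem 3.1). These are the analogue of stars at general densities.
- Neither general petals nor large kernels can be dispensed with (Section 4).

### Further comparison with previous work

Elimelech and Huleihel [6] determined the statistical and logarithmic-degree limits for arbitrary $H$ in the dense regime. Their bounds extend to other densities, where they match for many families of $H$ but not in general. For a *random* planted graph or hypergraph, Dhawan, Mao and Wein [4] proved low-degree hardness at the log-density threshold of [1]. Chen and Li [3] study statistical consequences of low-degree bounds in $G(n,c/n)$, and Huleihel [8] studies recovery of arbitrary subgraphs in the dense regime. We know of no earlier characterization covering all $H$ in the sparse regime, even at constant degree.

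The closest technical predecessor is the work of Dubroff, Kahn and Park [5]. They bound $\mathbb P(S\subseteq\mathbf H)$ for one graph $S$ at a time. Our Lemmas 6.4, 6.5 and 6.7 are variants of their leading decomposition, their bound on overlapping extensions, and their automorphism bound. Rigid extensions and closures go back to Shelah and Spencer [15]. Detection requires a bound on the *sum* of these probabilities over all $S\subseteq H$ of a given size. Controlling this sum without losing powers of $D$ is the main new step.

## 2. Main Results

We identify a graph $S$ with its edge set. We write $|S|$ for its number of edges, $V(S)$ for the set of vertices they cover, and $v(S)=|V(S)|$. Logarithms are natural and $n$ is large. Noise is measured by
$$q=\frac{p}{1-p}.$$

A polynomial $f$ *strongly separates* $\mathbb P$ and $\mathbb Q$ if both of its standard deviations are $o(|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|)$. Its *advantage* is $\mathrm{Adv}(f)=\mathbb E_{\mathbb P}f/\sqrt{\mathbb E_{\mathbb Q}f^2}$, and $\mathrm{Adv}^{\le D}$ is the largest advantage in degree at most $D$. A bounded $\mathrm{Adv}^{\le D}$ rules out strong separation in degree $D$.

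### Signed counts

The polynomials $\chi_S(G)=\prod_{e\in S}(G_e-p)/\sqrt{p(1-p)}$ form an orthonormal basis under $\mathbb Q$. With $\pi(S)=\mathbb P(S\subseteq\mathbf H)$, we have $\mathbb E_{\mathbb P}\chi_S=q^{-|S|/2}\pi(S)$. Hence, as in [17],
$$(\mathrm{Adv}^{\le D})^2=1+\sum_{d=1}^D A_d,\qquad A_d=q^{-d}\sum_{S\subseteq K_n,\ |S|=d}\pi(S)^2. \tag{1}$$

Let $\mathcal S$ be a family of $d$-edge subgraphs of $K_n$ that is closed under vertex permutations, and suppose $N$ of its members lie in $H$. Then $\sum_{S\in\mathcal S}\pi(S)=N$. So the *signed count* $f_{\mathcal S}=\sum_{S\in\mathcal S}\chi_S$ satisfies
$$\mathrm{Adv}(f_{\mathcal S})^2=\frac{N^2}{|\mathcal S|\,q^d}\le A_d. \tag{2}$$

### Bouquets

A *petal* is a nonempty graph $F$ with a distinguished, possibly empty, set of *roots* in $V(F)$. If $F$ has $i(F)$ non-root vertices, put
$$\mu_q(F)=n^{i(F)}q^{|F|}.$$
An *embedding* of $F$ in $H$ is an injective map $V(F)\to V(H)$ that sends edges to edges. Its *image* is the resulting edge set, and its *base* is its restriction to the roots.

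**Definition 2.1.** A *bouquet* in $H$ consists of a petal $F$, a *kernel* $K\subseteq V(H)$, $a\ge1$ distinct bases with values in $K$, and $m\ge1$ embeddings of $F$ on each base, such that all $am$ images are pairwise edge-disjoint. It is a *sunflower* if $a=1$ and $K$ is the range of the base.

For $r=2$, a star is a sunflower whose petal is an edge with one root. The edge set of $H$ is a sunflower whose petal is an edge with no roots.

**Definition 2.2.** Let $\tau_{k,\ell}(H)$ be the largest $q$ for which $H$ contains one of the following:

- a *dense subgraph*: a nonempty $J$ with $v(J)\le k$ and $n^{v(J)}q^{|J|}\le1$;
- a *visible bouquet*: a bouquet with $|K|\le k$, $|F|\le\ell$ and
$$am\ge|K|\log n,\qquad am^2\ge(|K|+1)\,\mu_q(F).$$

Informally, $am^2/\mu_q(F)$ is the signal-to-noise ratio of counting petals when the location of $K$ is known, and it must pay for guessing that location. A dense subgraph can be viewed as a sunflower with empty kernel and one large petal.

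### 2.1 Main result: optimality of bouquet counts

For an integer $1\le\ell\le\log n$, put
$$\Lambda=n^{1/\ell}\log n.$$

**Theorem 2.3.** There is $C=C(r)$ such that the following holds for all $H$ and $p$, and all integers $D,k\ge1$ and $1\le\ell\le\log n$, each of which may depend on $n$.

(a) If $q\ge\Lambda^{C}\,\tau_{3r^2\ell D,\,\ell}(H)$, then $(\mathrm{Adv}^{\le D})^2\le1+1/\Lambda$.

(b) If $q\le\Lambda^{-3}\,\tau_{k,\ell}(H)$, then a signed count of bouquets or of a dense subgraph, of degree at most $\ell^2k$, has advantage at least $\sqrt\Lambda$. Moreover, a randomized test that is given $H$ and $p$ distinguishes $\mathbb P$ from $\mathbb Q$ with error $o(1)$ in time $n^{O(\ell^2k)}$.

(c) If $q\le k^{-1}\Lambda^{-5}\,\tau_{k,\ell}(H)$, then a polynomial of degree at most $\ell^2k$ strongly separates $\mathbb P$ and $\mathbb Q$.

**Remark 2.4.** For $\ell=\lfloor\log n\rfloor$ we have $\Lambda=O(\log n)$, so (a) and (b) match up to polylogarithmic factors. For a large constant $\ell$, the petals have constant size, the degrees match up to a constant factor, and the noise levels match up to $n^{\varepsilon}$.

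**Remark 2.5.** Part (a) concerns polynomials. It extends to all algorithms only through the low-degree heuristic. Strong separation is more demanding than testing (see [2]), and (c) loses a further factor $k$, which does not affect exponents when $k=n^{o(1)}$. At constant $p$, the slack $\Lambda^C$ makes our theorem coarser than those of [17, 6].

### 2.2 The statistical threshold

Write $\tau_k(H)=\tau_{k,\lfloor\log n\rfloor}(H)$.

**Corollary 2.6.** There is $C=C(r)$ such that, for every $H$, the total variation distance between $\mathbb P$ and $\mathbb Q$ tends to $0$ if $q\ge(\log n)^C\tau_n(H)$, and tends to $1$ if $q\le(\log n)^{-C}\tau_n(H)$.

## 3. Characterization of the Optimal Test at Low Degree

Define $\sigma_{k,\ell}(H)$ as in Definition 2.2, allowing only dense subgraphs and sunflowers.

**Theorem 3.1.** There is $C=C(r)$ such that the following holds.

- If $q\ge(D\Lambda)^C\sigma_{3r^3\ell^3D,\,\ell}(H)$, then $\mathrm{Adv}^{\le D}=1+o(1)$.
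- If $q\le k^{-1}\Lambda^{-5}\sigma_{k,\ell}(H)$, then a signed count of sunflowers or of a dense subgraph has diverging advantage, and some polynomial strongly separates. Both have degree at most $\ell^2k$.

Thus, up to a factor $n^\varepsilon$ in the noise, constant-degree polynomials detect $H$ exactly when it contains a dense subgraph of constant size or a visible sunflower with a petal of constant size.

### 3.1 Applications

**Graphs of small maximum degree.** Suppose all degrees of $H$ are less than $\log n$. If a petal has a root, each of its images uses an edge meeting $K$, so $am<|K|\log n$. Only unrooted petals remain. Writing $\nu(F,H)$ for the largest number of edge-disjoint copies of $F$ in $H$, we get
$$\tau_{k,\ell}(H)=\max\Big\{\max_{J\subseteq H,\ v(J)\le k}n^{-v(J)/|J|},\ \max_{|F|\le\ell}\big(\nu(F,H)^2/n^{v(F)}\big)^{1/|F|}\Big\}.$$
This covers matchings, cycles, $F$-factors, grids and bounded-degree expanders.

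**Planted dense subgraph.**

**Corollary 3.2.** Let $H\sim G(h,\rho)$, where $h=n^\kappa$ and $\rho=n^{-\alpha}$ for fixed $0<\kappa\le1$ and $0<\alpha<r\kappa$. For every $\varepsilon>0$ there is $\delta>0$ such that, with probability $1-o(1)$ over $H$, we have $\mathrm{Adv}^{\le n^\delta}=1+o(1)$ whenever
$$q\ge n^\varepsilon\max\{\rho^2(h^2/n)^r,\ n^{-\alpha/\kappa}\}.$$

This is the boundary found in [4]. Here it holds even when the statistician is told $H$.

## 4. Tightness of Theorem 2.3

### Failure of sunflowers at polynomial degree

**Lemma 4.1.** Let $r=2$ and $\ell\ge2$. Let $H$ be obtained from $K_h$ by subdividing every edge once, where $h\le n^{1/8}$. Then $\sigma_{n,\ell}(H)\le n^{-1/2}$, whereas $\tau_{k,\ell}(H)=\Theta(\sqrt{k/n})$ for $4\log n\le k\le h$.

So a graph of average degree below $4$ can have a continuous subexponential trade-off: in this range, detection needs degree $\tilde\Theta(np^2)$. Dense subgraphs and sunflowers do not account for it.

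### Failure of smaller families of petals

**Lemma 4.2.** Let $q=n^{-\eta}$ for a fixed $\eta>0$. Let $F$ be a fixed petal with $1<\mu_q(F)<n^2$. Suppose $\mu_q(F')>\mu_q(F)$ for every nonempty $F'\subsetneq F$, where $F'$ inherits its roots from $F$. Then for some $H$ a constant-degree polynomial strongly separates, while the signed count of any fixed graph not containing $F$ has advantage $o(1)$.

For $r=2$ and $t\ge3$, the unrooted $K_t$ is such a petal when $2/(t+1)<\eta<2/(t-1)$.

## 5. Getting Started for the Proofs

Implicit constants depend only on $r$. We often use $\ell\le\log n\le\Lambda$ and $n\le\Lambda^\ell$.

The notation of this section serves part (a). Fix $H,D,\ell$, and put $k=3r^2\ell D$ and $\tau=\tau_{k,\ell}(H)$. Define real numbers $\gamma,\beta$, possibly negative, by
$$n^{-\gamma}=\tau n^{2/\ell},\qquad\beta=\gamma+1/\ell,$$
and write $\mu(F)=n^{i(F)-\gamma|F|}$. By the definition of $\tau$,
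$$v(J)\ge(\beta+1/\ell)|J|\quad\text{for all }J\subseteq H\text{ with }v(J)\le k, \tag{3}$$
and every bouquet with $|K|\le k$ and $|F|\le\ell$ satisfies
$$am<|K|\log n\quad\text{or}\quad am^2\le(|K|+1)\mu(F). \tag{4}$$
Let $X_F(b)$ be the number of embeddings of $F$ in $H$ with base $b$.

For edge sets $T\subseteq F$ and a vertex set $U$, let $\mathrm{priv}_F(T;U)$ be the number of vertices of $V(T)$ outside $U\cup V(F\setminus T)$. We call these vertices *private* to $T$.

**Definition 5.1.**

- A graph $F$ is *rigid over $U$* if $\mathrm{priv}_F(T;U)\le\beta|T|$ for all $T\subseteq F$.
- A petal $F$ with root set $R$ is *primitive* if $\mathrm{priv}_F(T;R)\le\gamma|T|$ for all $T\subsetneq F$.
- A petal is *small* if it is primitive, $|F|\le\min(\ell,D)$ and $\mu(F)\ge1$.
- $\mathrm{hull}(U)$ is the union of all subgraphs of $H$ that are rigid over $U$ and have at most $(r+1)\ell D$ edges.

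Enlarging $U$ preserves rigidity, so the hull is increasing in $U$. If $F$ is primitive and $e\in F$, then $F\setminus\{e\}$ is rigid over $R\cup e$.

For $T\subseteq A\cup F$, splitting the private vertices according to whether they lie in $V(A)$ gives
$$\mathrm{priv}_{A\cup F}(T;U)\le\mathrm{priv}_A(T\cap A;U)+\mathrm{priv}_F(T\setminus A;U).$$
This yields the following.

**Fact 5.2.** Let $A$ be rigid over $U$. Then $A\cup F$ is rigid over $U$ if $F$ is rigid over $U$. The same holds if $F$ is primitive, has its roots in $U$, and shares an edge with $A$.

## 6. Proof of Main Theorem

### 6.1 Proof strategy

The main task is to bound $A_d$. We cut each $d$-edge subgraph of $H$ into primitive petals, and use Cauchy–Schwarz to bound $A_d$ by a weighted count of these subgraphs.

Counting them petal by petal would cost a factor $d$ for each root, which is too much. Instead we reconstruct each subgraph by asking yes/no questions about pieces that could be attached to the part already found. The absence of dense subgraphs and visible bouquets bounds the total weight of the questions by $O(d)$. Answering at random then shows that the weighted count is small. This last step adapts the percolation argument for counting lattice animals [10].

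### 6.2 Key lemmas

**Proposition 6.1.** For $1\le d\le D$, we have $A_d\le\big(\Lambda^{O(1)}\tau_{3r^2\ell D,\ell}(H)/q\big)^d$.

**Proposition 6.2.** Suppose $H$ contains a dense subgraph or a visible bouquet for parameters $k,\ell$ at noise level $q_0$. Then for some $1\le d\le\ell^2k$, a corresponding signed count of degree $d$ satisfies $\mathrm{Adv}(f_{\mathcal S})^2\ge\big(q_0/(3\Lambda q)\big)^d$.

**Proposition 6.3.** Let $L\to\infty$. Suppose $A_d\ge L^d$ for some $d\ge1$, and take the least such $d$. Let $f=\sum_{|S|=d}\pi(S)\chi_S$.

(i) If $d/L\to0$, then $f$ strongly separates $\mathbb P$ and $\mathbb Q$.

(ii) In all cases, there is a randomized test with error $o(1)$ that evaluates $f$ on $\sqrt L\,2^{O(d)}$ graphs.

### 6.3 Auxiliary lemmas

These lemmas use the notation of Section 5 and are proved in Appendix A.

**Lemma 6.4.** Every $S\subseteq H$ with $|S|\le D$ has an ordered edge partition $F_1,\dots,F_s$, called a *chain*, with the following property. Rooted at $V(F_j)\cap V(F_1\cup\dots\cup F_{j-1})$, each $F_j$ is primitive and has $\mu(F_j)\ge1$.

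**Lemma 6.5.** If $|U|\le rD$, then $|\mathrm{hull}(U)|\le\ell|U|$.

**Lemma 6.6.** Let $F_1,\dots,F_s\subseteq H$ be primitive petals with roots in $U$ and at most $\ell$ edges each. Suppose they all contain a common edge, and their union has more than $r\ell$ edges. Then they all lie in $\mathrm{hull}(U)$.

**Lemma 6.7.** Let $F$ be primitive with $|F|\le D$. At most $\Lambda^{O(|F|)}$ embeddings of $F$ with a given base have a given edge in their image. In particular, $X_F(b)\le\Lambda^{O(|F|)}$ if $|F|>\ell$.

**Lemma 6.8.** Let $F$ be small and $|K|\le k$. Consider a set of embeddings of $F$ with bases in $K$, such that each edge of $H$ is used by at most $s$ of them. If $g(b)$ of them have base $b$, then
$$\sum_b g(b)^2\le s^2\Lambda^{O(1)}(|K|+1)\mu(F).$$

Applying Lemmas 6.7 and 6.8 to all embeddings on a single base gives
$$X_F(b)^2\le\Lambda^{O(|F|)}\mu(F)\qquad\text{for every small }F. \tag{5}$$

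### 6.4 Proof of Theorem 2.3: putting it all together

For (a), Proposition 6.1 gives $A_d\le\Lambda^{-2d}$ once $C$ is large. Summing in (1) proves the claim.

For (b), Proposition 6.2 and (2) give $A_d\ge\mathrm{Adv}(f_{\mathcal S})^2\ge\Lambda^d$ for some $d\le\ell^2k$. Apply Proposition 6.3(ii) with $L=\Lambda$. Each $\pi(S)$ can be computed by listing the at most $n^{r|S|}$ maps $V(S)\to V(H)$. So the least $d$ can be found, and $f$ evaluated, in time $n^{O(\ell^2k)}$.

For (c), the same argument applies with $L=k\Lambda^3$. Then $d/L\le1/\Lambda$, and Proposition 6.3(i) applies. ∎

### 6.5 Proof of key lemmas

**Proof of Proposition 6.1.** Fix one representative of each isomorphism class of small petals. An *item* is one of the following:

- an edge of $H$, with weight $1/\ell$;
- an embedding $y$ of a representative $F$, with weight
$$\omega(y)=\Lambda^{-c|F|}\,X_F(b)/\mu(F),$$
where $b$ is the base of $y$.

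Here $c=c(r)$ is a large constant. By (5) we may assume that all weights are at most $1$.

*Step 1: reduction to a weighted count.* Let $S$ be a $d$-edge graph with $M\ge1$ embeddings in $H$. Then $\pi(S)=M/(n)_{v(S)}$, where $(n)_v\ge(n/3)^v$ is the falling factorial. The isomorphism class of $S$ therefore contributes
$$\frac{M^2}{|\mathrm{Aut}(S)|\,(n)_{v(S)}\,q^d}$$
to $A_d$.

Fix a chain $F_1,\dots,F_s$ for $S$, and note that $\prod_j\mu(F_j)=n^{v(S)-\gamma d}$. An embedding $\varphi$ of $S$ restricts to an embedding of each $F_j$, with some base $b_j$. Suppose we embed $F_1,F_2,\dots$ in turn, each uniformly among the embeddings on the base already determined, and abort if this fails. We obtain $\varphi$ with probability $\prod_jX_{F_j}(b_j)^{-1}$. These probabilities sum to at most $1$, so Cauchy–Schwarz gives
$$\frac{M^2}{n^{v(S)-\gamma d}}\le\sum_\varphi\prod_j\frac{X_{F_j}(b_j)}{\mu(F_j)}.$$

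A factor with $|F_j|>\ell$ is at most $\Lambda^{O(|F_j|)}$, by Lemma 6.7. Every other factor equals $\Lambda^{c|F_j|}\omega(y_j)$, where $y_j$ is an item representing the restriction of $\varphi$ to $F_j$.

Each copy of $S$ in $H$ is the image of $|\mathrm{Aut}(S)|$ embeddings. Choose the one that maximizes $\prod_j\omega(y_j)$. This equips every $d$-edge subgraph $S\subseteq H$ with a chain, a set of *chain items* $y_j$, and a weight $\omega(S)=\prod_j\omega(y_j)$. Since $n^{-\gamma}\le\Lambda^2\tau$,
$$A_d\le\big(\Lambda^{O(1)}\tau/q\big)^d\sum_{S\subseteq H,\ |S|=d}\omega(S). \tag{6}$$

*Step 2: the exploration.* Start with a *seed* set $Z\subseteq H$, whose edges are declared found. At any moment, let $U$ be the vertex set of the found edges.

- An edge item is *available* if it lies in $\mathrm{hull}(U)$.
- An embedding item is *available* if its base takes values in $U$ and its image is not contained in $\mathrm{hull}(U)$.

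While some available item has not been queried, query the first one in a fixed order. If the answer is yes, its edges become found. At the end, output the found edges.

Given $S$, let $Z$ contain one edge from each petal of its chain that has more than $\ell$ edges. Then $|Z|\le d/\ell$. The *truthful run* for $S$ starts from $Z$, and answers yes exactly for the edges of $S$ and the chain items of $S$.

This run outputs $S$. It finds only edges of $S$, so consider its final state and suppose inductively that $F_1,\dots,F_{j-1}$ have been found. Then the roots of $F_j$ lie in $U$.

- If $|F_j|>\ell$, then $F_j$ minus its seed edge is rigid over $U$. Its edges therefore lie in $\mathrm{hull}(U)$ and have been queried.
- If $|F_j|\le\ell$, then either $F_j\subseteq\mathrm{hull}(U)$ and its edges have been queried, or $y_j$ is available and has been queried.

In both cases $F_j$ has been found.

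In Step 3 we show that
$$\text{the items queried in a truthful run have total weight at most }(r+1)d. \tag{7}$$
Assume this for now. Fix $Z$, and answer each query at random, saying yes to an item of weight $w$ with probability $w/(1+w)$. For any $S$ with seed $Z$, we reproduce its truthful run with probability
$$\prod_{\text{yes}}w\prod_{\text{queried}}(1+w)^{-1}\ \ge\ \ell^{-d}\,\omega(S)\exp(-(r+1)d).$$
Different $S$ give different outputs, so these probabilities sum to at most $1$. There are at most $(n^r+1)^{d/\ell}=\Lambda^{O(d)}$ seeds. Hence $\sum_S\omega(S)\le\Lambda^{O(d)}$, and (6) proves the proposition.

*Step 3: proof of (7).* Let $K=V(S)$ and $J=\mathrm{hull}(K)$. By Lemma 6.5, $|J|\le r\ell d$. All queried edges lie in $J$, so their total weight is at most $rd$.

Fix a small petal $F$, and let $g(b)$ count its queried embeddings with base $b$. Consider the queried embeddings of $F$ that use a given edge. When the last of them was queried, all their bases lay in $U$, and its image was not contained in $\mathrm{hull}(U)$. By Lemma 6.6, their images together have at most $r\ell$ edges. So there are at most $(r^2\ell)^{r|F|}=\Lambda^{O(|F|)}$ of them. Lemma 6.8 now gives, for every $K'\subseteq K$,
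$$\sum_{b\text{ in }K'}g(b)^2\le\Lambda^{O(|F|)}(|K'|+1)\mu(F). \tag{8}$$

We claim that
$$\sum_b g(b)X_F(b)\le\Lambda^{O(|F|)}\,d\,\mu(F). \tag{9}$$
If $F$ has no roots, there is only one base, and (9) follows from (5).

Otherwise, let $\delta(b)$ be the least degree in $J$ of a vertex in the range of $b$. At the end of the run, every embedding with base in $K$ has been queried or has its image in $J$. An embedding of the second kind uses an edge of $J$ at each root. By Lemma 6.7,
$$X_F(b)\le g(b)+\Lambda^{O(|F|)}\delta(b).$$
The contribution of the first term is bounded by (8). For the second, let $K^{(t)}$ be the set of vertices of $K$ with degree at least $t$ in $J$. Using $g\le g^2$ and (8) for each nonempty $K^{(t)}$,
$$\sum_b g(b)\delta(b)=\sum_{t\ge1}\ \sum_{b\text{ in }K^{(t)}}g(b)\le\Lambda^{O(|F|)}\mu(F)\sum_{t\ge1}|K^{(t)}|.$$
The last sum is at most $r|J|\le r^2\ell d$. This proves (9).

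There are at most $(2rt)^{rt}=\Lambda^{O(t)}$ classes of petals with $t\le\ell$ edges. By (9), the queried embeddings have total weight at most $d\sum_{t\ge1}\Lambda^{O(t)-ct}$. The implicit constant does not depend on $c$, so this is at most $d$ for large $c$. This proves (7). ∎

**Proof of Proposition 6.2.** Suppose first that $J$ is dense at $q_0$, so that $q_0<1$. If $|J|\le\ell v(J)$, let $\mathcal S$ be the family of copies of $J$ and let $d=|J|$. Then $|\mathcal S|\le n^{v(J)}\le q_0^{-d}$. Otherwise, let $\mathcal S$ be the family of copies of a subgraph of $J$ with $d=\ell v(J)$ edges. Then $|\mathcal S|\le n^{d/\ell}\le(\Lambda/q_0)^d$. In both cases (2), with $N\ge1$, gives the claim.

Now take a bouquet visible at $q_0$. Put $t=\max(1,\ell|K|)\le am$ and $d=t|F|\le\ell^2k$. Let $\mathcal S$ consist of all graphs obtained as follows. Choose an injection $\psi:K\to[n]$, and take the union of $t$ edge-disjoint images of $F$ in $K_n$, each on a base $\psi\circ b$ with $b$ a base of the bouquet. Then
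$$|\mathcal S|\le n^{|K|}\frac{(an^{i(F)})^t}{t!},\qquad N\ge\binom{am}{t}\ge\Big(\frac{am}{t}\Big)^t.$$
Using $t!\ge(t/3)^t$ and $\ell|K|\le t\le\ell(|K|+1)$, we get
$$\mathrm{Adv}(f_{\mathcal S})^2\ge n^{-|K|}\Big(\frac{am^2}{3t\,\mu_q(F)}\Big)^t\ge\Big(\frac{(q_0/q)^{|F|}}{3\ell n^{1/\ell}}\Big)^t\ge\Big(\frac{q_0}{3\Lambda q}\Big)^d.\qquad∎$$

**Proof of Proposition 6.3.** Put $B_j=\sum_{|R|=j}\pi(R)^2=q^jA_j$, with $B_0=A_0=1$. By symmetry, the sum of $\pi(R)$ over $j$-edge subgraphs $R\subseteq\mathbf H$ does not depend on $\mathbf H$, so it equals its mean $B_j$. For any real coefficients $c_R$, Cauchy–Schwarz gives
$$\mathbb E\Big(\sum_{R\subseteq\mathbf H,\,|R|=j}c_R\Big)^2\le B_j\,\mathbb E\sum_{R\subseteq\mathbf H,\,|R|=j}\frac{c_R^2}{\pi(R)}\le B_j\sum_{|R|=j}c_R^2. \tag{10}$$

Let $\mathbf H'$ be any random subgraph of $\mathbf H$, and let $G'$ be its union with an independent $G(n,p)$. Then
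$$f(G')=\sum_{T\cap\mathbf H'=\varnothing}\chi_T(G')\,q^{-(d-|T|)/2}\sum_{R\subseteq\mathbf H',\,|R|=d-|T|}\pi(R\cup T).$$
Given $\mathbf H'$, these $\chi_T$ are orthonormal. The inner sum only grows if $R$ is allowed to range over the subgraphs of $\mathbf H$ disjoint from $T$. Applying (10) for each $T$ gives
$$\mathbb Ef(G')^2\le B_d\sum_{t=0}^d\binom dtA_{d-t}\le B_dA_d(1+1/L)^d. \tag{11}$$
The last step uses the minimality of $d$: for $t\ge1$ we have $A_{d-t}\le L^{d-t}\le A_dL^{-t}$.

(i) Take $\mathbf H'=\mathbf H$. We have $(\mathbb E_{\mathbb P}f)^2=B_dA_d$, $\mathbb E_{\mathbb Q}f=0$ and $\mathrm{Var}_{\mathbb Q}f=B_d$. Since $A_d\to\infty$ and $(1+1/L)^d\to1$, (11) gives strong separation.

(ii) Given the input $G$, form $G'$ by keeping each coordinate with probability $1/4$ and otherwise resampling it from $\mathrm{Bernoulli}(p)$. Call this trial a *success* if $f(G')\ge\frac12\,4^{-d}\sqrt{B_dA_d}$.

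Under $\mathbb Q$ we have $G'\sim\mathbb Q$. By Chebyshev's inequality, a trial succeeds with probability at most $4\cdot16^d/A_d\le(64/L)^d$.

Under $\mathbb P$, the graph $G'$ has the form considered above, where $\mathbf H'$ keeps each edge of $\mathbf H$ with probability $1/4$. So $\mathbb Ef(G')=4^{-d}\sqrt{B_dA_d}$. By (11) and the Paley–Zygmund inequality, a trial succeeds with probability at least $\theta=128^{-d}$. By symmetry, the same holds given $\mathbf H$.

We use reverse hypercontractivity [12, Corollary 1.11] in the following form. On a finite product space, let $\mathcal T$ be the Markov operator that keeps each coordinate with probability $1/4$ and resamples it otherwise. Then every nonzero $u\ge0$ satisfies
$$\mathbb E[1/\mathcal Tu]\le(\mathbb E\sqrt u)^{-2}.$$

Condition on $\mathbf H$. Let $u\in[0,1]$ be the probability of success given the coordinates of $G'$ outside $\mathbf H$. The probability of success given $G$ is $\mathcal Tu$, evaluated at the coordinates of $G$ outside $\mathbf H$. Since $\mathbb E\sqrt u\ge\mathbb Eu\ge\theta$, Markov's inequality shows that $\mathcal Tu\ge\theta^2/s$ with probability at least $1-1/s$.

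Take $s=L^{1/4}$, run $\lceil s^2/\theta^2\rceil$ independent trials, and answer "planted" if any succeeds. The error under $\mathbb P$ is at most $1/s+\exp(-s)$. The error under $\mathbb Q$ is at most $2\sqrt L\,(2^{20}/L)^d$. Both tend to $0$. ∎

## 7. Proof of Main Corollary and Characterization Theorem

**Proof of Corollary 2.6.** Take $\ell=\lfloor\log n\rfloor$, and note that $\tau_k=\tau_n$ for $k\ge n$. For $D=\binom nr$, the quantity $(\mathrm{Adv}^{\le D})^2-1$ is the $\chi^2$-divergence of $\mathbb P$ from $\mathbb Q$. So Theorem 2.3(a) gives the first claim. Part (b) with $k=n$ gives the second. ∎

**Proof of Theorem 3.1.** The second claim follows from Propositions 6.2 and 6.3, as in Section 6.4. The first follows from Theorem 2.3(a) once we show, for every $k$, that
$$\tau_{k,\ell}(H)\le(k\Lambda)^{O(1)}\sigma_{r\ell^2k,\,\ell}(H).$$

We may assume that $\tau=\tau_{k,\ell}(H)$ is attained by a bouquet. If its petal has $j$ roots, then $j\le|K|$ and $a\le k^j\le k^{r|F|}$.

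If $m\ge j\log n$, then the embeddings on one base form a sunflower with $m^2\ge(j+1)\mu_\tau(F)/a$. It is visible at $\tau/k^r$.

Otherwise $j\ge1$ and $m\le r\Lambda^2$, so $\mu_\tau(F)\le am^2\le k^{r|F|}r^2\Lambda^4$. At $q'=\tau/(k^rr^2\Lambda^5)$ we therefore have $\mu_{q'}(F)\le n^{-1/\ell}$. Let $J$ be the union of $t=\ell|K|\le am$ of the images. Then $v(J)\le r\ell^2k$ and
$$n^{v(J)}(q')^{|J|}\le n^{|K|}\mu_{q'}(F)^t\le1.$$
So $J$ is dense at $q'$. ∎

## 8. Proof of Tightness

**Proof of Lemma 4.1.** Call the original vertices of $K_h$ *hubs*. Take $k$ hubs as the kernel, and take as the petal a two-edge path rooted at its ends. Then $a=\binom k2$ and $m=1$, which gives $\tau_{k,\ell}=\Omega(\sqrt{k/n})$.

For the upper bounds, note that every edge contains a subdividing vertex. So $|J|\le2v(J)$ for all $J\subseteq H$, and no subgraph is dense above $n^{-1/2}$.

Consider a bouquet with $am\ge|K|\log n$. At most $2|K|$ of its embeddings send a root to a subdividing vertex. Some embedding therefore sends all roots to hubs, and so $|F|\le2i(F)$.

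If $|F|<2i(F)$ and $q>n^{-1/2}$, then $\mu_q(F)>n^{1/2}\ge|H|^2\ge am^2$, and the bouquet is not visible.

If $|F|=2i(F)$, then every non-root vertex of $F$ is adjacent to two roots. Any two vertices of $H$ have at most one common neighbour, so $m=1$ and $a\le\binom{|K|}2$. Such a bouquet is never a visible sunflower. It is visible only if $(nq^2)^{i(F)}\le k$, which forces $q\le\sqrt{k/n}$. ∎

**Proof of Lemma 4.2.** Take $\varepsilon>0$ small. Let $H$ consist of $m=\lceil n^\varepsilon\mu_q(F)^{1/2}\rceil$ copies of $F$ that share their roots and are otherwise vertex-disjoint. The hypotheses exclude edges contained in the root set, so $H$ is a sunflower. It has at most $n$ vertices and is visible at $qn^{\varepsilon/|F|}$. Theorem 3.1, with a large constant $\ell$, gives strong separation in constant degree.

Let $S$ be a fixed graph not containing $F$. Each copy of $S$ in $H$ is a union of nonempty proper parts $F'_1,\dots,F'_s$ of distinct petals. There are boundedly many possible lists of parts, and each list accounts for at most $m^s$ copies. For every list that occurs,
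$$n^{v(S)}q^{|S|}\ge\prod_j\mu_q(F'_j)\ge\big(n^{3\varepsilon}\mu_q(F)\big)^s.$$
By (2), the advantage is $o(1)$. ∎

## 9. Conclusion and Future Directions

Up to polylogarithmic factors, dense subgraphs and bouquets are the only reasons that a planted subgraph can be detected, at any degree and any density. Three questions remain.

1. What is the least possible power of $\log n$ in Theorem 2.3?
2. Can the factor $k$ in Theorem 2.3(c) be removed?
3. Is there a similar formula for the computational threshold of recovering $\mathbf H$?

## Appendix A. Proof of Auxiliary Lemmas

**Proof of Lemma 6.4.** Let $w(A)=v(A)-\gamma|A|$ and $S_0=\varnothing$. While $S_{j-1}\ne S$, choose $S_j$ to minimize $w$ subject to $S_{j-1}\subsetneq S_j\subseteq S$, and put $F_j=S_j\setminus S_{j-1}$.

For $T\subsetneq F_j$, the set $S_j\setminus T$ was a candidate at step $j$. So $w(S_j)\le w(S_j\setminus T)$, which says that $T$ has at most $\gamma|T|$ private vertices. Thus $F_j$ is primitive.

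We have $\log_n\mu(F_j)=w(S_j)-w(S_{j-1})$. For $j=1$ this is nonnegative by (3). For $j\ge2$ it is nonnegative because $S_j$ was a candidate at step $j-1$. ∎

**Proof of Lemma 6.5.** Add the rigid subgraphs that form the hull one at a time. By Fact 5.2, their union $A$ stays rigid. Taking $T=A$ in the definition gives $v(A)\le|U|+\beta|A|$.

Suppose the union had at most $\ell|U|$ edges before the latest step. It now has at most $(2r+1)\ell D$ edges, and hence at most $k$ vertices. So (3) gives $v(A)\ge\beta|A|+|A|/\ell$, and again $|A|\le\ell|U|$. ∎

**Proof of Lemma 6.6.** It suffices to treat $F_1$. Discard some of the other petals so that the union $Y$ satisfies $r\ell<|Y|\le(r+1)\ell$. Some petal has at least two edges, so primitivity forces $\gamma\ge0$.

Build $Y$ from the common edge by adding the petals in turn. The new edges at each step form a proper subset $T$ of a petal, so they bring at most $\gamma|T|$ new vertices outside $U$. Hence
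$$|V(Y)\setminus U|\le r+\gamma|Y|<\beta|Y|.$$

Choose $A\subseteq Y$ to minimize $|V(A)\setminus U|-\beta|A|$. The minimum is negative, so $A$ is nonempty. By minimality, $A$ is rigid over $U$. Some $F_j$ shares an edge with $A$, and $F_1$ shares an edge with $F_j$. Two applications of Fact 5.2 show that $A\cup F_j\cup F_1$ is rigid. It has at most $(r+1)\ell$ edges, so it lies in the hull. ∎

**Proof of Lemma 6.7.** Choose the edge $e_0\in F$ that maps to the given edge, together with the map on $e_0$. There are at most $r!\,|F|$ choices. The embedding $\varphi$ is now fixed on the set $W_0$ consisting of the roots and the vertices of $e_0$. Since $F\setminus\{e_0\}$ is rigid over $W_0$, its image lies in $J=\mathrm{hull}(\varphi(W_0))$. By Lemma 6.5, $|J|\le r\ell|F|$.

At most $r^2|F|/\ell$ vertices have degree greater than $\ell^2$ in $J$. For each of them, specify its preimage, if it has one. There are at most $(n+1)^{r^2|F|/\ell}=\Lambda^{O(|F|)}$ choices. Let $W\supseteq W_0$ be the set on which $\varphi$ is now known.

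Split $V(F)\setminus W$ into connected components, where two vertices are adjacent if they share an edge. For a component $Y$, let $F_Y$ be the set of edges meeting $Y$. These sets are disjoint and avoid $e_0$. We first count the possible images of one vertex of $Y$.

- If $|F_Y|\ge\ell$, there are at most $n\le\Lambda^{|F_Y|}$.
- Suppose $|F_Y|<\ell$. Every edge of $F$ at a vertex of $Y$ belongs to $F_Y$, so primitivity of $F$ makes $F_Y$ rigid over $W\cap V(F_Y)$. This set has at most $\min(r\ell,rD)$ vertices, and its image is known. By Lemma 6.5 there are at most $r^2\ell^2$ possible images.

Order the other vertices of $Y$ so that each is adjacent to an earlier one. The image of that earlier vertex has degree at most $\ell^2$ in $J$, so each later vertex has at most $r\ell^2$ possible images. The product of all these counts is $\Lambda^{O(|F|)}$.

For the last claim, sum over the edges of $H$. When $|F|>\ell$ there are at most $n^r\le\Lambda^{r|F|}$ of them. ∎

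**Proof of Lemma 6.8.** Each embedding shares an edge with fewer than $s\ell$ others. We can therefore split the set into at most $s\ell$ classes, each with pairwise edge-disjoint images. By Cauchy–Schwarz it suffices to treat one class, at the cost of a factor $(s\ell)^2$.

Group the bases of that class into $O(\log n)$ ranges $m\le g(b)<2m$. A range with $a$ bases gives a bouquet with parameters $a,m$, and contributes at most $4am^2$ to the sum. By (4), either $am^2\le(|K|+1)\mu(F)$ or $am<|K|\log n$.

In the second case, apply (4) to the sunflower on a single base, whose kernel has at most $r\ell$ vertices. Since $\mu(F)\ge1$, this gives $m\le\Lambda^{O(1)}\mu(F)$. Hence $am^2\le\Lambda^{O(1)}|K|\mu(F)$. ∎

## Appendix B. Deferred Proof for the Applications

**Proof of Corollary 3.2.** Take a large constant $\ell$ and then a small $\delta$. By Theorem 3.1, it suffices to show that with probability $1-o(1)$, $\sigma_{k,\ell}(H)$ is at most $n^{\varepsilon/2}$ times the stated maximum, where $k=n^{2\delta}$.

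*Dense subgraphs.* Fix a small $\eta>0$. The expected number of subgraphs on $v\le k$ vertices with $\lceil(\kappa/\alpha+\eta)v\rceil$ edges is at most
$$h^v(k^r\rho)^{(\kappa/\alpha+\eta)v}\le n^{-\alpha\eta v/2},$$
provided $\delta$ is small enough. So with probability $1-o(1)$, no subgraph on at most $k$ vertices is dense above $n^{-1/(\kappa/\alpha+\eta)}\le n^{\varepsilon/2-\alpha/\kappa}$.

*Sunflowers.* Let $F$ be one of the finitely many petals with at most $\ell$ edges. Suppose it has $j$ roots, and put $x=h^{i(F)}\rho^{|F|}$. The expected number of sunflowers with $m$ copies of $F$ is at most $n^jx^m/m!$. For $m\ge\max(j,x)\log n$, this is at most $(9/\log n)^m$.

So with probability $1-o(1)$, every visible sunflower has $1\le m\le x\log n$. This forces $i(F)/|F|\ge\alpha/\kappa$, and visibility gives
$$q\le(\log n)^2\rho^2(h^2/n)^{i(F)/|F|}.$$
The exponent $i(F)/|F|$ lies in $[\alpha/\kappa,\,r]$, and the two endpoints give the two terms of the maximum. ∎
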